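# A Sharp Threshold for Phase Alignment in Learning Quantum Dynamics from Nearly Orthogonal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-free-lunch (NFL) theorems for learning a $d$-dimensional unitary under a fixed observable reward non-orthogonal training states. Under perfect training, arbitrarily small overlaps align the phases of $N$ outputs, and the fraction of the risk removed jumps from about $N/d^2$ to about $N^2/d^2$. We determine how much overlap this takes when the learner holds $m$ copies of each output and may measure them collectively.

For every linearly independent training set and every $m$, we bound the risk from below through a classical problem, Gaussian phase synchronization. Each pair of training states contributes a signal-to-noise ratio $m|\langle\psi_j|\psi_k\rangle|^2$, corrected by the smallest eigenvalue of the Gram matrix. The bound is asymptotically attained when $m\gg d^3$ and the matrix of these ratios has bounded norm.

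For asymptotically orthonormal sets of $N=\Theta(d)$ states whose overlaps all have modulus $\varepsilon$, and for $m=\Omega(d)$, there is a sharp transition at $Nm\varepsilon^2=1$. Below it, no learner beats the orthogonal scaling $N/d^2$. Above it, a constant fraction of the risk can be removed. For these sets and $m\gg d$, we obtain the exact limiting risk.

## I. Introduction

NFL theorems measure what a training set can teach about an unknown target, whatever algorithm processes it. Their quantum versions show that the answer depends on the geometry of the training states as well as on their number [1–3].

Wang, Du, Liu, Luo, Du and Tao [4] studied this dependence for the task of predicting an observable after an unknown unitary $U$. They considered restricted quantum learning protocols (ReQu-LPs), which receive the states $U|\psi_j\rangle$, and quantum learning protocols (Qu-LPs), which receive $U^\dagger|\psi_j\rangle$. Their risk bound for ReQu-LPs is proportional to $d^2-N$ for orthogonal inputs and to $d^2-N^2$ for non-orthogonal ones. They traced the difference to *phase alignment*: a hypothesis that reproduces two overlapping examples up to phases must use the same phase for both.

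This dichotomy is discontinuous. It gives the same credit to an overlap of $1/2$ and to an overlap of $2^{-d}$, because perfect training presumes unlimited copies. We ask how far the hypothesis of non-orthogonality can be weakened when copies are counted, and what happens between the two bounds.

Give the learner $m$ copies of each output, $T=Nm$ in total. Call the fraction of the no-data risk that it can remove the *gain*. We show that the gain is controlled by the matrix $S$ with off-diagonal entries $m|\langle\psi_j|\psi_k\rangle|^2$. The numbers $N$ and $N^2$ are replaced by a quantity $\Sigma(S)\in[N,N^2]$, which counts the recoverable phase differences in a classical synchronization problem. Table I summarizes the results.

| Training states | Copies per state | Optimal gain of ReQu-LPs |
|---|---|---|
| Linearly independent | any | at most $\Sigma(S/\lambda_-)/(\lambda_-(d^2-1))$ |
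| $\lVert S\rVert$ bounded | $m\gg d^3$ | $\Sigma((1\pm o(1))S)/d^2\pm o(1)$ |
| Equal overlaps, $\kappa<1$ | any | $O(N/d^2)$ |
| Equal overlaps, $\kappa>1$ | $m=\Omega(d)$ | $\Omega(1)$ |
| Equal overlaps | $m\gg d$ | $\alpha^2q(\kappa)^2+o(1)$ |

**Table I.** Here $\lambda_-$ is the smallest eigenvalue of the Gram matrix. The last three rows assume $N/d\to\alpha>0$, a Gram matrix tending to the identity in operator norm, overlaps of modulus $\varepsilon$, and fixed $\kappa=T\varepsilon^2$. The function $q$ is defined in Section II A.

*The required overlap.* Under the assumptions of the last three rows and with $T=\Theta(d^2)$, the critical overlap has order $1/d$. This is smaller by a factor $\sqrt d$ than the overlap of Haar-random states. No measurement can lower the threshold.

*The role of geometry.* Connectedness of the overlap graph suffices under perfect training [3], but not with finitely many copies. Evenly spread overlaps give a constant gain once $\|S\|$ exceeds one. Overlaps arranged along a chain need $\|S\|=\Omega(N)$.

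Our contributions are the following.

- **A finite-copy NFL theorem.** Theorem 1 compares every collective measurement with a classical Gaussian experiment. It is non-asymptotic, holds for any observable, and covers Qu-LPs when $N=d$.
- **Matching learners.** Theorem 2 gives a learner for any number of copies. Theorem 3 shows that the comparison is tight for every overlap pattern with $\|S\|$ bounded once $m\gg d^3$.
- **A phase transition.** Theorem 4 locates the threshold for evenly spread overlaps and gives the learning curve for equal overlaps.

Section II reviews synchronization and earlier work, and Section III defines the problem. Section IV states the theorems, Section V gives two examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $J$ for the all-ones matrix, and $\circ$ for the entrywise product. A standard complex Gaussian $Z$ is circular with $\mathbb E|Z|^2=1$. Limits are taken along sequences with $d\to\infty$, and $a\gg b$ means $a/b\to\infty$.

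### A. Phase synchronization

Let $S=(s_{jk})$ be a symmetric $N\times N$ matrix with nonnegative entries and zero diagonal. Draw $x_1,\dots,x_N$ independently and uniformly from the unit circle, and observe

$$Y_{jk}=\sqrt{s_{jk}}\;\bar x_jx_k+Z_{jk},\qquad j<k,$$

with independent standard complex Gaussian noise. Define

$$c_{jk}(S)=\mathbb E\big|\mathbb E[\bar x_jx_k\mid Y]\big|^2,\qquad \Sigma(S)=\sum_{j,k=1}^Nc_{jk}(S).$$

Each $c_{jk}$ is nondecreasing in the entries of $S$, and $c_{jj}=1$. If $x'$ is drawn from the posterior, then $c_{jk}=\mathbb E[\bar x_jx_kx_j'\bar x_k']$. Hence $(c_{jk})$ is positive semidefinite and $\Sigma=\mathbb E|x^\dagger x'|^2$.

For a single uniform phase $x$, put $F(s)=\mathbb E|\mathbb E[x\mid\sqrt s\,x+Z]|^2$. Let $q(\kappa)$ be the largest solution of $q=F(\kappa q)$. We use the following result of Yang, Wee and Fan [5, Corollary 2.3 and Theorems 3.1 and 3.10], written in complex notation.

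**Fact 1.** *We have $q(\kappa)=0$ for $\kappa\le1$ and $q(\kappa)>0$ for $\kappa>1$. For $S=\kappa(J-I)/N$ and each $\delta>0$, there are constants $C,c>0$ such that*

$$\Pr\Big(\big|\,|x^\dagger x'|/N-q(\kappa)\big|>\delta\Big)\le Ce^{-cN}.$$

In particular, $\Sigma(S)/N^2\to q(\kappa)^2$ for this $S$. Reference [5] identifies $q(\kappa)$ as the unique maximizer of a jointly continuous potential, so $q$ is continuous.

### B. Related work

*Quantum NFL theorems.* Poland et al. [1] proved the first such theorem. Sharma et al. [2] observed that non-orthogonality forces equal phases. Mandl et al. [3] refined the condition to the requirement that the inputs cannot be split into two mutually orthogonal parts. These works and [4] assume perfect training.

*Beyond perfect training.* Reference [6] studies entangled data with finitely many measurements. Favre, Angrisani and Holmes [7] compare the risks of a given hypothesis under different input distributions. Tomography with freely chosen queries is settled in [8], and synchronization along overlapping states appears as a subroutine in [9]. To our knowledge, no earlier work gives an overlap threshold or an optimal finite-copy risk for the present problem.

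*Techniques.* Our lower bound is a dual certificate, in the spirit of Sohn and Wein's bounds for classical low-degree estimation [10]. Our learners use the pretty good measurement [11], applied to estimation as in [12], and the joint measurement of phase-conjugate modes [13]. The classical estimates adapt the second moment method for synchronization [14] and path counting [15,16].

## III. Problem setup for learning from finitely many copies

### A. Learning protocols

Fix $N\le d$ linearly independent unit vectors $\psi_1,\dots,\psi_N\in\mathbb C^d$, known to the learner. Let $\Psi$ be the matrix with these columns. Let $\Gamma=\Psi^\dagger\Psi$ have extreme eigenvalues $\lambda_-\le1\le\lambda_+$. The dual vectors $\tilde\psi_k$ are the columns of $\Psi\Gamma^{-1}$, so $\langle\psi_j|\tilde\psi_k\rangle=\delta_{jk}$.

From now on,

$$s_{jk}=m|\Gamma_{jk}|^2\quad(j\ne k),\qquad s_{jj}=0 .$$

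Summing the entries of $S$ gives

$$\|\Gamma-I\|^2\le\|\Gamma-I\|_F^2\le N\|S\|/m.\tag{1}$$

Let $U$ be Haar random and put $\Omega=\bigotimes_j\psi_j^{\otimes m}$. The learner receives $\Omega_V=V^{\otimes T}\Omega$, where $V=U$ for a ReQu-LP and $V=U^\dagger$ for a Qu-LP. It performs any measurement, obtains an outcome $y$, and outputs any function $h_y$.

### B. Risk function

**Problem 1.** *Given an observable $O\not\propto I$, determine the optimal risk*

$$R^*=\inf\ \mathbb E\int\big(\langle\psi|U^\dagger OU|\psi\rangle-h_y(\psi)\big)^2\,d\psi,$$

*where $\psi$ is a Haar-random test state.*

Write $R^*=R_0(1-G)$, where

$$R_0=\frac{d\operatorname{Tr}(O^2)-\operatorname{Tr}(O)^2}{d^2(d+1)}$$

is the optimal risk without data. The gain is denoted $G_{RQ}$ or $G_Q$ according to the protocol. It is unchanged by shifting and rescaling $O$, so we assume throughout that

$$\operatorname{Tr}O=0,\qquad\|O\|_F=1.$$

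Put $A=U^\dagger OU$ and $A_y=\mathbb E[A\mid y]$. The best predictor is $h_y(\psi)=\langle\psi|A_y|\psi\rangle$. For traceless Hermitian $H$ we have $\int\langle\psi|H|\psi\rangle^2d\psi=\|H\|_F^2/(d(d+1))$. Therefore

$$G=\sup\mathbb E\|A_y\|_F^2=\sup\mathbb E\big[2\operatorname{Tr}(A\hat A)-\|\hat A\|_F^2\big].\tag{2}$$

The first supremum runs over measurements, and the second over measurements and Hermitian estimators $\hat A(y)$.

**Remark.** Our lower bounds on the risk apply in particular to the unitary hypotheses of [4]. The predictors that we construct need not be of that form.

## IV. NFL theorems with finitely many copies

### A. A central lemma

Replace one factor $\psi_j$ of $\Omega$ by $\psi_k$, and let $\Pi_{jk}$ project onto the span of all reorderings of the resulting tensor. Put

$$a_{jk}=\|\Pi_{jk}\Omega\|^2.$$

Thus $a_{jj}=1$, and orthogonal inputs have $a_{jk}=0$ for $j\neq k$. We will see that $a_{jk}$ limits what any measurement reveals about the $(j,k)$ entry of the target. The next lemma makes this limit classical.

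**Lemma 1.** *For all $m,j,k$, we have $a_{jk}\le c_{jk}(S/\lambda_-)$.*

### B. NFL theorem for arbitrary overlaps

**Theorem 1 (finite-copy NFL).** *For every linearly independent training set and every $m\ge1$,*

$$G_{RQ}\le\frac{\Sigma(S/\lambda_-)}{\lambda_-(d^2-1)}.$$

*If $N=d$, then also*

$$G_Q\le\frac{\lambda_+}{\lambda_-}\sum_{j,k}|\langle\psi_j|O|\tilde\psi_k\rangle|^2\,c_{jk}(S/\lambda_-).$$

Orthogonal states give $\Sigma=N$. A connected overlap graph gives $\Sigma\to N^2$ as $m\to\infty$. These are the two cases of [4]. The classical quantity can be bounded explicitly when $S$ is small.

**Corollary 1.** *If $\beta=\|S\|/\lambda_-<1$, then*

$$G_{RQ}\le\frac{N}{\lambda_-(d^2-1)}\left(2+\frac{4\|S\|_F^2}{\lambda_-^2(1-\beta)^2}\right).$$

### C. Learners that approach the bound

**Theorem 2 (any number of copies).** *For every linearly independent training set, every $m\geq 1$ and every $0<\eta<1/2$,*

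$$G_{RQ}\ge\frac{d-1}{d+1}\left(\frac{\Sigma\big((1-2\eta)S/\lambda_+\big)}{\lambda_+Nd\,\big(1+d/(\eta m)\big)}\right)^2-Ne^{-\eta^2m/2}.$$

This learner spends a fraction $\eta$ of the copies on estimating the outputs and most of the rest on their relative phases. The square loses some gain but preserves the location of the threshold. With more copies the loss disappears.

**Theorem 3 (tightness).** *Suppose that $\|S\|$ is bounded and $m\gg d^3$. Put $w_{jk}=1/d^2$ for ReQu-LPs. For Qu-LPs, assume $N=d$ and put $w_{jk}=|\langle\psi_j|O|\psi_k\rangle|^2$. In both cases, for every fixed $0<\delta<1$,*

$$\sum_{j,k}w_{jk}c_{jk}\big((1-\delta)S\big)-o(1)\ \le\ G\ \le\ \sum_{j,k}w_{jk}c_{jk}\big((1+\delta)S\big)+o(1).$$

### D. The threshold for phase alignment

**Theorem 4 (sharp threshold).** *Fix $\kappa>0$ and $0<\alpha\le1$. Suppose that*

$$N/d\to\alpha,\qquad\|\Gamma-I\|\to0,\qquad\|S-\kappa J/N\|\to0 .$$

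*(a) We have $\limsup G_{RQ}\le\alpha^2q(\kappa)^2$. In particular, $G_{RQ}\to0$ if $\kappa\le1$.*

*(b) If $\kappa>1$ and $\liminf m/d>0$, then $\liminf G_{RQ}>0$.*

*(c) Suppose also that $|\Gamma_{jk}|=\varepsilon$ for all $j\ne k$, with $T\varepsilon^2=\kappa$. If $\kappa<1$, then $G_{RQ}=O(N/d^2)$. For any $\kappa$, if $m\gg d$, then*

$$R^*/R_0\ \longrightarrow\ 1-\alpha^2q(\kappa)^2 .$$

The condition on $S$ is automatic for equal overlaps with $T\varepsilon^2=\kappa$. By (1), the condition on $\Gamma$ follows from the one on $S$ when $m\gg d$.

Both conditions can also be met with $m=\Theta(d)$. For $N=2^n$, take $\Gamma=I+\varepsilon H$, where $H$ is the Sylvester–Hadamard sign matrix with its diagonal deleted. Then $\|\Gamma-I\|\le2\sqrt{\kappa/m}$. The threshold therefore does not depend on the ratio $m/d$, even when that ratio is a small constant and no single output can be estimated accurately.

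**The effect of the observable.** Take a Qu-LP with $N=d$, equal overlaps, $T\varepsilon^2=\kappa$ and $m\gg d^3$. All off-diagonal $c_{jk}$ coincide by symmetry, so Theorem 3 and Fact 1 give

$$G_Q=\Delta+(1-\Delta)\,q(\kappa)^2+o(1),\qquad\Delta=\sum_j\langle\psi_j|O|\psi_j\rangle^2 .$$

The part of $O$ that is diagonal in the training basis is always learned. The rest passes through the same transition as for ReQu-LPs. This quantifies the dependence on diagonality found in [4].

## V. Examples

**Miscalibrated bit strings.** Suppose that the two states used on each qubit are slightly non-orthogonal. This defect suffices to align the phases, at a cost of order $1/(n\varepsilon^2)$ copies per input in the following regime.

**Proposition 1.** *Let $N=d=2^n$ and $\psi_b=\varphi_{b_1}\otimes\cdots\otimes\varphi_{b_n}$ for $b\in\{0,1\}^n$, where $\langle\varphi_0|\varphi_1\rangle=\varepsilon>0$. Suppose that $m\gg d$ and that $mn\varepsilon^2=\kappa$ is fixed. If $\kappa<1$, then $G_{RQ}=O(1/n)$. If $\kappa>18$, then $\liminf G_{RQ}\ge(1-18/\kappa)^2$.*

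**A chain.** The next training set has a connected overlap graph and is fully aligned under perfect training.

**Proposition 2.** *Let $\Gamma_{j,j+1}=\varepsilon\in(0,1/4]$, and let all other pairs be orthogonal. Then*

$$G_{RQ}\le\frac{2N(1+8m\varepsilon^2)}{d^2-1}.$$

For $N=\Theta(d)$, a constant gain on the chain requires $m\varepsilon^2=\Omega(N)$. Some hypothesis on the spread of the overlaps is therefore necessary in Theorem 4(b).

## VI. Conclusion

With finitely many copies, phase alignment for well-conditioned training sets is governed by classical synchronization. For asymptotically orthonormal sets of $\Theta(d)$ states with equal overlaps and $m=\Omega(d)$, the advantage identified in [4] begins exactly at $T\varepsilon^2=1$.

Several questions remain open. For $m=\Theta(d)$ we locate the threshold but do not determine the gain above it. Our bounds weaken when the Gram matrix is ill-conditioned, and we have not found the critical constant for bit strings. Our learners use collective measurements whose efficiency we have not analyzed. The threshold without quantum memory is also unknown to us.

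---

**Roadmap.** Appendix A expresses $c_{jk}$ as an extremal problem for polynomials. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Corollary 1 and Theorem 4, and Appendix F treats the examples.

We use the standard Haar identity, valid for every matrix $H$ under our normalization of $O$:

$$\mathbb E|\operatorname{Tr}(AH)|^2=\frac{\|H\|_F^2-|\operatorname{Tr}H|^2/d}{d^2-1}.\tag{3}$$

## Appendix A: A polynomial formula

Consider polynomials $P(z)$ in the $N(N-1)$ independent complex variables $z_{ll'}$, $l\ne l'$. Say that $P$ has *charge* $(j,k)$ if

$$P(D^\dagger zD)=\bar x_jx_kP(z)$$

for every diagonal unitary $D=\operatorname{diag}(x)$. Let $\Xi$ have independent standard complex Gaussian entries, with no Hermitian symmetry. Define

$$\|P\|_\lambda^2=\mathbb E\big|P\big(\Gamma+\sqrt{\lambda/m}\;\Xi\big)\big|^2 .$$

**Lemma 2.** *For every $\lambda>0$,*

$$c_{jk}(S/\lambda)=\sup_P\frac{|P(\Gamma)|^2}{\|P\|_\lambda^2},$$

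*where $P$ ranges over nonzero polynomials of charge $(j,k)$.*

*Proof.* Put $\sigma^2=\lambda/m$. After multiplication by known constants, the synchronization data are the off-diagonal entries of $Y=D^\dagger\Gamma D+\sigma Z$. Here $Z$ is Hermitian with independent standard entries above the diagonal.

The law of $Y$ has Gaussian tails, so polynomials in its entries are dense in $L^2$. Hence

$$c_{jk}(S/\lambda)=\sup_h\frac{|\mathbb E[x_j\bar x_kh(Y)]|^2}{\mathbb E|h(Y)|^2}$$

over polynomials $h$. The joint law of $(x,Y)$ is invariant under the action of diagonal unitaries. Components of $h$ that transform by different characters are therefore orthogonal, and only the component of charge $(j,k)$ contributes to the numerator. We may assume that $h$ has this charge.

The map $h\mapsto P$ given by $P(z)=\mathbb Eh(z+\sigma Z)$ preserves charge. It is a bijection on polynomials, since it is unitriangular with respect to degree. The numerator equals $|P(\Gamma)|^2$. Expanding in complex Hermite polynomials gives the Segal–Bargmann identity

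$$\mathbb E|h(Y)|^2=\mathbb E|h(\Gamma+\sigma Z)|^2=\sum_\nu\frac{\sigma^{2|\nu|}}{\nu!}|\partial^\nu P(\Gamma)|^2=\|P\|_\lambda^2,$$

where $\nu$ runs over multi-indices. ∎

We also use a monotonicity property. If $\Xi'$ is any centered circular Gaussian vector, then $\mathbb EP(z+\Xi')=P(z)$. By Jensen's inequality,

$$\mathbb E|P(z+\Xi')|^2\ \text{ is nondecreasing in the covariance of }\Xi'.\tag{4}$$

## Appendix B: Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $g(t)$ be the label of the $t$-th factor of $\Omega$. A vector in the range of $\Pi_{jk}$ has the form

$$v=\sum_\ell v_\ell\bigotimes_{t=1}^T\psi_{\ell(t)},$$

where each list $\ell$ is obtained from $g$ by changing one $j$ to $k$ and reordering. Define

$$P(z)=\sum_\ell v_\ell\prod_tz_{g(t)\ell(t)},\qquad z_{ll}:=1.$$

This polynomial has charge $(j,k)$, and $\langle\Omega|v\rangle=P(\Gamma)$.

Let $u_1,\dots,u_N$ be independent circular Gaussian vectors, with $u_l$ of covariance $(I-|\psi_l\rangle\langle\psi_l|)/m$. We claim that

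$$\mathbb E\big(|\psi_l+u_l\rangle\langle\psi_l+u_l|\big)^{\otimes m}\preceq I .$$

To see this, split the symmetric subspace according to the number $r$ of factors orthogonal to $\psi_l$. Phase invariance of $u_l$ removes the terms between different sectors. The average of $(|u_l\rangle\langle u_l|)^{\otimes r}$ is $r!\,m^{-r}$ times the symmetric projector on $(\psi_l^\perp)^{\otimes r}$. The eigenvalue on sector $r$ is therefore $\binom mr r!\,m^{-r}\le1$, which proves the claim.

It follows that

$$\|v\|^2\ge\mathbb E\Big|\Big\langle\bigotimes_l(\psi_l+u_l)^{\otimes m}\Big|v\Big\rangle\Big|^2=\mathbb E|P(\Gamma+\Xi')|^2,\qquad\Xi'_{ll'}=\langle u_l|\psi_{l'}\rangle .$$

The rows of $\Xi'$ are independent. Row $l$ has covariance $1/m$ times the Schur complement of the entry $\Gamma_{ll}$ in $\Gamma$. The inverse of this complement is a principal submatrix of $\Gamma^{-1}$, so the covariance is at least $(\lambda_-/m)I$.

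By (4), $\|v\|^2\ge\|P\|_{\lambda_-}^2$. Since $a_{jk}=\sup_v|\langle\Omega|v\rangle|^2/\|v\|^2$, Lemma 2 completes the proof. ∎

**Proof of Theorem 1.** Put $H_{jk}=|\tilde\psi_j\rangle\langle\psi_k|$ and $\xi_{jk}=\Pi_{jk}\Omega$.

*Step 1: replacing $\Omega$ by its projection.* We claim that

$$\mathbb E\big[VH_{jk}V^\dagger\otimes|\Omega_V\rangle\langle\Omega_V|\big]=\mathbb E\big[VH_{jk}V^\dagger\otimes V^{\otimes T}|\xi_{jk}\rangle\langle\Omega_V|\big].\tag{5}$$

By Schur–Weyl duality, averaging over conjugation by $V^{\otimes(T+1)}$ is the orthogonal projection onto the span of the permutation operators. It therefore suffices to show that every permutation $\pi$ satisfies

$$\big\langle\pi(\psi_k\otimes\Omega)\,\big|\,\tilde\psi_j\otimes(\Omega-\xi_{jk})\big\rangle=0 .$$

If the first factor of $\pi(\psi_k\otimes\Omega)$ is not $\psi_j$, it is orthogonal to $\tilde\psi_j$. If it is $\psi_j$, the remaining tensor lies in the range of $\Pi_{jk}$ and is orthogonal to $\Omega-\xi_{jk}$. This proves (5).

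*Step 2: a bound for every measurement.* Suppose that a function $f(V)$ and vectors $\zeta_V$ satisfy

$$\mathbb E\big[f(V)|\Omega_V\rangle\langle\Omega_V|\big]=\mathbb E|\zeta_V\rangle\langle\Omega_V|.$$

For a POVM element $M_y$ with outcome probability $p(y)$, Cauchy–Schwarz gives

$$\big|p(y)\,\mathbb E[f\mid y]\big|^2=\big|\mathbb E\langle\Omega_V|M_y|\zeta_V\rangle\big|^2\le p(y)\,\mathbb E\langle\zeta_V|M_y|\zeta_V\rangle .$$

Dividing by $p(y)$ and summing, or integrating, over $y$ yields

$$\mathbb E\big|\mathbb E[f\mid y]\big|^2\le\mathbb E\|\zeta_V\|^2.\tag{6}$$

*Step 3: ReQu-LPs.* Take $f=\operatorname{Tr}(AH_{jk})=\operatorname{Tr}(OVH_{jk}V^\dagger)$. By (5), we may choose $\zeta_V=f(V)V^{\otimes T}\xi_{jk}$. Since $\|H_{jk}\|_F^2\le1/\lambda_-$ and $\operatorname{Tr}H_{jk}=\delta_{jk}$, equations (3) and (6) give

$$\mathbb E\big|\langle\psi_k|A_y|\tilde\psi_j\rangle\big|^2\le a_{jk}\,\frac{1/\lambda_--\delta_{jk}/d}{d^2-1}.$$

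Let $E=\Psi\Gamma^{-1}\Psi^\dagger$ be the projector onto the span of the inputs, and put $M=\Psi^\dagger A_y\Psi\Gamma^{-1}$. Then $\|EA_yE\|_F^2=\operatorname{Tr}M^2\le\|M\|_F^2$. Hence

$$\mathbb E\|EA_yE\|_F^2\le\frac{\lambda_-^{-1}\sum_{j,k}a_{jk}-N/d}{d^2-1}.$$

If $N<d$, the data are unchanged when $U$ is multiplied on the right by a unitary that fixes the range of $E$ pointwise. Consequently,

$$A_y=EA_yE+\frac{\operatorname{Tr}[(I-E)A_y]}{d-N}(I-E).$$

By Jensen's inequality and (3), the last term has mean squared norm at most $(N/d)/(d^2-1)$. Adding the two contributions and applying Lemma 1 proves the first bound.

*Step 4: Qu-LPs.* For $N=d$, we have $O=\sum_{j,k}o_{jk}H_{jk}$ with $o_{jk}=\langle\psi_j|O|\tilde\psi_k\rangle$, and $A=VOV^\dagger$. Apply (5) and (6) to each matrix entry of $A$ and sum. This gives

$$\mathbb E\|A_y\|_F^2\le\Big\|\sum_{j,k}o_{jk}\,\tilde\psi_j\otimes\bar\psi_k\otimes\xi_{jk}\Big\|^2\le\frac{\lambda_+}{\lambda_-}\sum_{j,k}|o_{jk}|^2a_{jk}.$$

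The last step holds because the vectors $\tilde\psi_j\otimes\bar\psi_k$ have Gram matrix $\Gamma^{-1}\otimes\bar\Gamma$. Lemma 1 finishes the proof. ∎

## Appendix C: Proof of Theorem 2

*Step 1: converting copies to coherent states.* Put $\mu_1=\eta m$, $\mu_2=(1-2\eta)m$ and $\mu=\mu_1+\mu_2$. For each $j$, keep a Poisson number of copies with mean $\mu$, and regard them as a state in the bosonic Fock space over $\mathbb C^d$.

Output zero if one of these numbers exceeds $m$. By the Chernoff bound, this has probability at most $Ne^{-\eta^2m/2}$. The score in (2) never exceeds one, so the truncation costs at most this much gain. We ignore it below.

A Poisson mixture of tensor powers is a coherent state with a uniformly random phase. The learner therefore holds the $dN$-mode coherent state $|\sqrt\mu\,\Phi\rangle$, where

$$\Phi=V\Psi D,\qquad D=\operatorname{diag}(x),$$

and the phases $x$ are uniform, unknown and independent of $V$.

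A beam splitter produces $|\sqrt{\mu_1}\Phi\rangle\otimes|\sqrt{\mu_2}\Phi\rangle$. Heterodyne measurement of the first part returns

$$\hat\Phi=\Phi+Z/\sqrt{\mu_1},\tag{7}$$

where $Z$ is a $d\times N$ standard complex Gaussian matrix.

*Step 2: measuring the phases.* Put $X=\sqrt{\mu_2}\Phi$, $\rho_x=\mathbb E_V|X\rangle\langle X|$ and $\rho=\mathbb E_x\rho_x$. These states are block diagonal in the total particle number, with finite blocks. Inverses below are taken on the support of $\rho$.

Measure the second part with the POVM $\rho^{-1/2}\rho_{\hat x}\rho^{-1/2}\,d\hat x$. This POVM is invariant under the action of $V$ and covariant under the phases. Hence the errors $u_j=\hat x_j\bar x_j$ are jointly independent of $(V,x)$.

With $\rho_{jk}=\mathbb E_x[\bar x_jx_k\rho_x]$, we have

$$b_{jk}:=\mathbb E[u_j\bar u_k]=\|\rho^{-1/4}\rho_{jk}\rho^{-1/4}\|_F^2 .$$

We show that

$$b_{jk}\ge c_{jk}(S/\lambda),\qquad\lambda=\lambda_+/(1-2\eta).\tag{8}$$

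Let $P$ have charge $(j,k)$. Let $\mathsf a$ be the $d\times N$ array of annihilation operators, and let $\hat P$ be the normally ordered operator $P(\mathsf a^\dagger\mathsf a/\mu_2)$. It preserves the total particle number. Moreover,

$$\langle X|\hat P|X\rangle=P(D^\dagger\Gamma D)=\bar x_jx_kP(\Gamma),$$

so $\operatorname{Tr}(\rho_{jk}^\dagger\hat P)=P(\Gamma)$.

Displace $|X\rangle$ to the vacuum. A polynomial in creation operators applied to the vacuum has the same norm as that polynomial has in complex Gaussian $L^2$. For a standard Gaussian matrix $Z'$, this gives

$$\|\hat P|X\rangle\|^2=\mathbb E\Big|P\Big(\frac{(X+Z')^\dagger X}{\mu_2}\Big)\Big|^2,\qquad\|\hat P^\dagger|X\rangle\|^2=\mathbb E\Big|P\Big(\frac{X^\dagger(X+Z')}{\mu_2}\Big)\Big|^2 .$$

The noise has independent rows in the first expression and independent columns in the second. In both cases its covariance is at most $(\lambda_+/\mu_2)I=(\lambda/m)I$. By (4) and the charge condition, both expressions are at most $\|P\|_\lambda^2$.

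Two applications of Cauchy–Schwarz now give

$$|P(\Gamma)|^2\le b_{jk}\|\rho^{1/4}\hat P\rho^{1/4}\|_F^2\le b_{jk}\|\hat P\rho^{1/2}\|_F\|\hat P^\dagger\rho^{1/2}\|_F\le b_{jk}\|P\|_\lambda^2 .$$

Lemma 2 yields (8).

*Step 3: the predictor.* Put $\Phi'=\hat\Phi\operatorname{diag}(\hat x)^\dagger$, $M=\Phi'^\dagger O\Phi'$ and $\hat A=\Psi M\Psi^\dagger$. Column $j$ of $\Phi'$ is $\bar u_jU\psi_j$ plus independent Gaussian noise of covariance $I/\mu_1$.

Since $O$ is traceless, the mean of $M_{jk}$ given $(U,u)$ is $u_j\bar u_k\langle\psi_j|A|\psi_k\rangle$. By (3) and (8),

$$\mathbb E\operatorname{Tr}(A\hat A)=\sum_{j,k}b_{jk}\frac{1-|\Gamma_{jk}|^2/d}{d^2-1}\ge\frac{\Sigma(S/\lambda)}{d(d+1)}.$$

The constant, linear and quadratic terms in the noise are orthogonal, so

$$\mathbb E|M_{jk}|^2\le\frac1{d^2-1}+\frac2{d\mu_1}+\frac1{\mu_1^2}\le\frac{(1+d/\mu_1)^2}{d^2-1}.$$

Thus $\mathbb E\|\hat A\|_F^2\le\lambda_+^2N^2(1+d/\mu_1)^2/(d^2-1)$. The best scalar multiple of $\hat A$ has score $(\mathbb E\operatorname{Tr}A\hat A)^2/\mathbb E\|\hat A\|_F^2$ in (2). Subtracting the truncation cost gives the theorem. ∎

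## Appendix D: Proof of Theorem 3

By (1), $\|\Gamma-I\|\to0$. The upper bound follows from Theorem 1 and the monotonicity of $c_{jk}$. For Qu-LPs, note also that $\|\Psi^\dagger O\Psi\Gamma^{-1}-\Psi^\dagger O\Psi\|_F\to0$.

For the lower bound, fix a small $\eta>0$. Steps 1 and 2 below assume only that $\|S\|$ is bounded and $m\gg d$. They are reused in Appendix E.

*Step 1: producing synchronization data.* Obtain $\hat\Phi$ as in (7), and put $r=1+\eta$ and $\Psi_0=\Psi\Gamma^{-1/2}$. Since $\mathbb E\|Z\|=O(\sqrt d)$,

$$\|\hat\Phi-V\Psi_0D\|\to0\quad\text{in probability}.\tag{9}$$

Output zero on the event $\|\hat\Phi\|>r$, whose probability tends to zero. Otherwise, adjoin $N^2$ vacuum modes to $|\sqrt{\mu_2}\Phi\rangle$ and form the isometry

$$W=\begin{pmatrix}\hat\Phi/r\\(I-\hat\Phi^\dagger\hat\Phi/r^2)^{1/2}\end{pmatrix}.$$

Let $\mathsf a$ be the enlarged array of annihilation operators. The entries of $\mathsf b=W^\dagger\mathsf a$ are independent modes in coherent states, with amplitude matrix $\sqrt{\mu_2}\,\hat\Phi^\dagger\Phi/r$.

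For $j<k$, the real and imaginary parts of $\mathsf b_{jk}+\mathsf b_{kj}^\dagger$ commute, and each has variance $1/2$. Measure them and subtract the known number $\sqrt{\mu_2}(\hat\Phi^\dagger\hat\Phi)_{jk}/r$. We have the identity

$$\hat\Phi^\dagger\Phi+\Phi^\dagger\hat\Phi-\hat\Phi^\dagger\hat\Phi=D^\dagger\Gamma D-Z^\dagger Z/\mu_1 .$$

The result of the measurement is therefore exactly

$$Y_{jk}=Y^0_{jk}-\gamma\,(Z^\dagger Z)_{jk},\qquad Y^0_{jk}=\Theta_{jk}\bar x_jx_k+Z'_{jk}.\tag{10}$$

Here $\Theta=\sqrt{\mu_2}(\Gamma-I)/r$, the $Z'_{jk}$ are fresh standard complex Gaussians, and

$$\gamma=\frac{\sqrt{\mu_2}}{r\mu_1}\le\frac1{\eta\sqrt m}.$$

Extend $Y$ and $Y^0$ by Hermitian symmetry, and use (10) to define them on the discarded event as well. Then $(x,Y)$ is independent of $V$. Moreover, $Y^0$ is synchronization data with matrix $\theta S$, where $\theta=(1-2\eta)/(1+\eta)^2$.

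*Step 2: the predictor.* Apply to $Y$ the posterior formula that is correct for $Y^0$:

$$\pi_Y(dx')\propto\exp\Big(\sum_{j\ne k}\bar\Theta_{jk}Y_{jk}\,x'_j\bar x'_k\Big)dx',\qquad g_{jk}=\int x'_j\bar x'_k\,\pi_Y(dx').$$

Output

$$\hat A=\Psi_0\big(g\circ\hat\Phi^\dagger O\hat\Phi\big)\Psi_0^\dagger\quad\text{(ReQu-LP)},\qquad\hat A=\hat\Phi\big(\bar g\circ\Psi_0^\dagger O\Psi_0\big)\hat\Phi^\dagger\quad\text{(Qu-LP)}.$$

Since $|g_{jk}|\le1$, these estimators are bounded in Frobenius norm. By (9), replacing $\hat\Phi$ by $V\Psi_0D$ in them, with $g$ unchanged, alters the expected score by $o(1)$.

After this replacement the score equals

$$\sum_{j,k}|K_{jk}|^2\big(2\operatorname{Re}(g_{jk}\bar x_jx_k)-|g_{jk}|^2\big),$$

where $K=\Psi_0^\dagger A\Psi_0$ for ReQu-LPs and $K=\Psi_0^\dagger O\Psi_0$ for Qu-LPs. In both cases $K$ is independent of $(x,g)$, and $\sum_{j,k}\big|\mathbb E|K_{jk}|^2-w_{jk}\big|\to0$. The latter follows from (3) in the first case and from $\|\Psi-\Psi_0\|\to0$ in the second. Therefore

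$$G\ge\sum_{j,k}w_{jk}\,\mathbb E\big[2\operatorname{Re}(g_{jk}\bar x_jx_k)-|g_{jk}|^2\big]-o(1).\tag{11}$$

*Step 3: removing the perturbation.* Given $(x,Z)$, the Gaussian vectors $Y$ and $Y^0$ differ by a shift. Its mean squared norm is

$$\gamma^2\binom N2d\le\frac{d^3}{\eta^2m}\to0.$$

So the laws of $(x,Y)$ and $(x,Y^0)$ have total variation distance $o(1)$. Under the second law, the expectation in (11) equals $c_{jk}(\theta S)$. Choosing $\eta$ so that $\theta\ge1-\delta$ completes the proof. ∎

## Appendix E: Proof of Corollary 1 and Theorem 4

Corollary 1 follows from Theorem 1 and the next lemma, applied to $S/\lambda_-$.

**Lemma 3.** *If $\|S\|=\beta<1$, then $\Sigma(S)\le N\big(2+4\|S\|_F^2/(1-\beta)^2\big)$.*

*Proof.* Let $L_x(Y)$ be the likelihood ratio of the signal $x$ against pure noise. Let $\mathbb E_0$ denote expectation under pure noise. Put $t=(1-\beta)/2$ and

$$L=\mathbb E_xL_x,\qquad M=\mathbb E_{x,x'}\big[L_xL_{x'}e^{t|x^\dagger x'|^2/N}\big],$$

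with $x,x'$ independent and uniform. Jensen's inequality and $\mathbb E\log L\ge0$ give

$$t\,\Sigma(S)/N\le\mathbb E\log(M/L^2)\le\mathbb E\log(M/L)\le\log\mathbb E_0M .$$

Gaussian integration gives $\mathbb E_0M=\mathbb E\,e^{u^\dagger Ku}$. Here $K=S+tJ/N$, and $u$ has independent uniform phases as entries.

The entries of $K$ are nonnegative. Every mixed moment of $u$ is nonnegative and at most the corresponding moment of a standard complex Gaussian vector. Since $\|K\|\le1-t$, a termwise comparison gives $\mathbb E_0M\le1/\det(I-K)$. Finally,

$$-\log\det(I-K)\le\operatorname{Tr}K+\frac{\|K\|_F^2}{2t}\le2t+\frac{\|S\|_F^2}{t}.\qquad∎$$

**Lemma 4.** *If $\|S-\kappa J/N\|\to0$ with $\kappa>0$, then $\Sigma(tS)/N^2\to q(t\kappa)^2$ for every $t>0$.*

*Proof.* Let $\mathcal I(S)$ be the mutual information between $x$ and $Y$, and let $C=(c_{jk})$. The I-MMSE identity [17] states that $\partial\mathcal I/\partial s_{jk}=1-c_{jk}$ for $j<k$. Both $J$ and $C$ are positive semidefinite with trace $N$, so $J-C$ has trace norm at most $2N$.

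Put $S^0=\kappa(J-I)/N$. Integrating along the segment from $tS^0$ to $tS$ gives

$$|\mathcal I(tS)-\mathcal I(tS^0)|\le tN\|S-S^0\|=o(N).$$

Also, uniformly in $t$,

$$\frac d{dt}\mathcal I(tS)=\frac12\operatorname{Tr}\big[S(J-C(tS))\big]=\frac{\kappa N}2\Big(1-\frac{\Sigma(tS)}{N^2}\Big)+o(N).$$

The same formula holds for $S^0$. By Fact 1, the integral of $\Sigma(tS)/N^2$ over any bounded interval therefore converges to that of $q(t\kappa)^2$. The first function is monotone and the second is continuous, so the convergence is pointwise. ∎

**Proof of Theorem 4.** Part (a) follows from Theorem 1, Lemma 4, monotonicity and the continuity of $q$.

For part (b), choose $\tau>0$ with $m\ge\tau d$ eventually, and $\eta>0$ with $(1-3\eta)\kappa>1$. Theorem 2 and Lemma 4 give

$$\liminf G_{RQ}\ge\frac{\alpha^2\,q\big((1-3\eta)\kappa\big)^4}{(1+1/(\eta\tau))^2}>0.$$

In part (c), we have $\|S\|\le\kappa$ and $\|S\|_F\le\kappa$. The first assertion thus follows from Corollary 1. For the second, it remains to match the bound in (a) when $m\gg d$. We use the learner of Appendix D and replace its Step 3.

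*The perturbation changes the log-likelihood by $o(N)$.* Fix a unit vector $v$. The quantity $v^\dagger(\bar\Theta\circ Z^\dagger Z)v$ is a sum of $d$ independent Gaussian quadratic forms, one for each row of $Z$. Their common matrix has entries $\bar v_j\bar\Theta_{jk}v_k$. It has zero trace and Frobenius norm at most $\sqrt{\kappa/N}$.

The Hanson–Wright inequality [18] bounds the probability that a centered Gaussian quadratic form with matrix $B$ exceeds $t$ in modulus by

$$2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$

Since $N\le d$, our sum exceeds $L\sqrt{\kappa d}$ in modulus with probability at most $2e^{-cLN}$ for every $L\ge1$. Take $L$ to be a large constant and use a $1/4$-net of size $9^{2N}$. This shows that $\|\bar\Theta\circ Z^\dagger Z\|=O(\sqrt d)$ with probability tending to one.

On this event, (10) shows that the exponents defining $\pi_Y$ and $\pi_{Y^0}$ differ, uniformly in $x'$, by

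$$O(\gamma N\sqrt d)=O\big(N\sqrt{d/m}\big)=o(N).$$

Hence $\pi_Y\le e^{o(N)}\pi_{Y^0}$.

*The posterior overlaps are unchanged.* Fix $\delta>0$ and write $q=q(\theta\kappa)$. By Fact 1 and Markov's inequality, with probability tending to one, $\pi_{Y^0}$ gives mass at most $e^{-cN/2}$ to

$$\big\{x':\ \big||x^\dagger x'|/N-q\big|>\delta\big\}.$$

Given $Y^0$, the signal is itself a posterior sample. So $\pi_{Y^0}^{\otimes2}$ satisfies the same bound for the overlap $|x'^\dagger x''|/N$ of two samples.

Multiplying by $e^{o(N)}$ leaves both masses tending to zero. Therefore, in probability,

$$\frac1{N^2}\sum_{j,k}g_{jk}\bar x_jx_k=\int\frac{|x^\dagger x'|^2}{N^2}\,d\pi_Y\to q^2,\qquad\frac1{N^2}\sum_{j,k}|g_{jk}|^2=\iint\frac{|x'^\dagger x''|^2}{N^2}\,d\pi_Y^{\otimes2}\to q^2 .$$

Both quantities are bounded, so (11) gives $\liminf G_{RQ}\ge\alpha^2q(\theta\kappa)^2$. Let $\eta\to0$, so that $\theta\to1$. ∎

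## Appendix F: Proofs for the examples

**Proof of Proposition 1.** The Gram entry of two strings at Hamming distance $r$ is $\varepsilon^r$. Since $n\varepsilon\to0$, we have $\lambda_\pm=(1\pm\varepsilon)^n\to1$, and

$$\|S\|=m\big((1+\varepsilon^2)^n-1\big)\to\kappa,\qquad\|S\|_F^2=Nm^2\big((1+\varepsilon^4)^n-1\big)=O(N/n).$$

Corollary 1 gives the first assertion.

For the second, take strings $j,k$ at distance $r\geq 1$. Let $p$ be uniform among the $r!$ directed shortest paths from $j$ to $k$, and put

$$P(z)=\mathbb E_p\prod_{e\in p}(z_e/\varepsilon).$$

This polynomial has charge $(j,k)$ and $P(\Gamma)=1$. With $s=m\varepsilon^2/\lambda$, orthogonality of Gaussian monomials gives

$$\|P\|_\lambda^2=\sum_{\mathcal E}s^{-|\mathcal E|}\Pr(\mathcal E\subseteq p)^2=\mathbb E_{p'}\sum_{\mathcal E\subseteq p'}s^{-|\mathcal E|}\Pr(\mathcal E\subseteq p).$$

Here $\mathcal E$ runs over sets of directed edges, and $p'$ is an independent copy of $p$.

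A set of $f$ edges of $p'$ leaves gaps $g_0,\dots,g_f$ with sum $r-f$. It lies in $p$ with probability $\prod_ig_i!/r!$. Since $\sum_{g}\binom Mg^{-1}\le3$ for every $M$, induction on $f$ gives

$$\sum_{g_0+\dots+g_f=r-f}\frac{\prod_ig_i!}{r!}\le\frac{3^f(r-f)!}{r!}\le\Big(\frac{3e}r\Big)^f\le\Big(\frac9r\Big)^f .$$

Summing over $f$ and using Lemma 2 yields $c_{jk}(S/\lambda)\ge1-9/(sr)$.

All but a vanishing fraction of pairs have $r=(1/2+o(1))n$. Thus $\Sigma(S/\lambda)/N^2\ge1-18\lambda/\kappa-o(1)$ for fixed $\lambda$. Apply Theorem 2 and let $\eta\to0$. ∎

**Proof of Proposition 2.** Here $\lambda_-\ge1/2$. Put $s=m\varepsilon^2/\lambda_-$. The phase differences along the chain are independent and are observed separately, so $c_{jk}(S/\lambda_-)=F(s)^{|j-k|}$.

For a single phase $x$, the posterior mean has conditional expectation $F(s)x$ and conditional variance $F(s)-F(s)^2$ given $x$. The Fisher information for the angle of $x$ is $2s$. The Cramér–Rao inequality gives $F^2\le2s(F-F^2)$, that is, $F\le2s/(1+2s)$. Hence

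$$\Sigma(S/\lambda_-)\le N\,\frac{1+F}{1-F}\le N(1+4s),$$

and Theorem 1 gives the claim. ∎
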